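# Training diffusion models at criticality in a time independent of system size

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Gaussian $O(n\to\infty)$ model on a lattice of side $L$, Del Bono, Biroli, Charbonneau, and Gabrié found that a second linear layer lowers the training time of a score network from $L^2$ to $\log L$. We remove the remaining logarithm. When the Fourier multipliers of the two layers are rectified and initialized at the identity, $O(\log 1/\varepsilon)$ gradient steps reproduce the variance of every mode to relative accuracy $\varepsilon$, for all $L$. With a data-independent correction of the output, a single step reproduces the whole distribution, up to an error exponentially small in the diffusion horizon. The score is then far from converged, but its error integrates to the same constant on every mode. For unrectified linear networks of depth $2\le D\le L$, we prove that the optimal training time is $\Theta(\log L/\log D)$. We also control the effects of time discretization and of stochastic gradients.

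## I. Introduction

At a continuous phase transition, a local Markov chain needs a number of sweeps that grows as a power of the linear size $L$ [1]. Diffusion models [2] offer a way around this critical slowing down. For Gaussian targets with a known score, the condition number indeed drops out of their sampling rate [3]. The score must be learned, however, and the slowing down can reappear during training. Multiscale generative models counter it by building a hierarchy of length scales into the architecture [4–7].

Del Bono, Biroli, Charbonneau, and Gabrié [8] asked what a plain convolutional network can achieve for the solvable $O(n\to\infty)$ model. They obtained training times $L^2$ for one linear layer, $\log L$ for two, and $L^{2-4/D}$ for $D\ge3$ balanced layers. To our knowledge, $\log L$ is the best scaling known for a network that is given no information on the dispersion relation.

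In this work we show that the training time need not grow with $L$ at all. Our findings are the following.

- Two rectified layers reach accuracy $\varepsilon$ on every generated mode in $O(\log1/\varepsilon)$ steps, with an initialization and learning rates that do not depend on $L$ (Theorem 1).
- With a fixed rescaling and a final addition of white noise, any positive number of steps, at any learning rates, gives an exact sampler in the limit of a long diffusion horizon (Theorem 2). One step therefore suffices even for total variation accuracy.
- Without rectification, depth $D$ allows $O(\log L/\log D)$ steps, and this order is optimal (Theorems 3 and 4). The logarithm of Ref. [8] is thus unavoidable for its architecture, but additional layers do help.
- One step of stochastic gradient descent suffices, with a batch size and a time step that do not depend on $L$ (Theorem 5).

Our starting point is the mode-by-mode expression for the variance generated by a partially trained linear score, used by Wang and Pehlevan [9] and in Ref. [8]. What we add is that identity initialization and rectification turn this expression into a Frullani integral, as in Calderón's reproducing formula [10]. The resulting cancellation takes place across noise levels. It differs from the invisibility of non-gradient score errors [11], since all our errors are gradients.

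Depth [12,13] and identity initialization [14] have been studied extensively for linear networks. The two-layer update is a Newton–Schulz-type iteration, and our learning-rate schedules are in the spirit of its scaled versions [15]. Our lower bound combines the degree counting familiar from first-order optimization [16] with a classical discrete form of Markov's inequality [17].

Section II sets up the problem. Section III treats rectified networks, and Sec. IV linear networks of any depth. Section V covers discretization and finite batches, and Sec. VI concludes.

## II. Background

### A. The $O(n\to\infty)$ model

As in Ref. [8], we consider one field component on a periodic lattice of $N=L^d$ sites, with the zero mode removed. Its orthonormal Fourier modes are independent centered Gaussians, apart from the reality constraint, with variances

$$
c(k)=\frac{d\pi^2+1}{k^2+m^2},\qquad k\in\tfrac{2\pi}{L}\mathbb Z^d\cap(-\pi,\pi]^d,\quad k\neq0 .
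$$

Here $m\in[0,1]$ is the effective mass, and $m=0$ is the critical point. The numerator fixes the unit of the field so that

$$
1\le c(k)\le\kappa:=\frac{(d\pi^2+1)L^2}{4\pi^2}.
$$

Our upper bounds use nothing else about the spectrum.

### B. Diffusion models

We allow the data $\varphi$ to be multiplied by a constant $A\ge1$ before noising. The noised field is $\varphi_t=e^{-t}A\varphi+\sqrt{\Delta_t}\,z$, with $\Delta_t=1-e^{-2t}$ and $z$ a white noise. Dropping the argument $k$, its variances are

$$
c_t=1+s_t,\qquad s_t=e^{-2t}s_0,\qquad s_0=A^2c-1 .
$$

A convolutional score acts as $-S_t(k)\varphi_t(k)$. Up to a constant, its score matching loss is the sum over modes of

$$
\ell_t=\tfrac12c_tS_t^2-S_t ,
$$

which is minimized by the exact kernel $1/c_t$. Following Ref. [8], each time $t$ has its own network, trained by gradient descent on its Fourier multipliers. The *training time* $\bar t$ is the number of steps.

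Fields are generated by integrating $-\partial_t\hat\varphi_t=(1-S_t)\hat\varphi_t$ backward from white noise at a horizon $T$. The modes of $\hat\varphi_t$ are Gaussian, with variances $v_t$ given by

$$
\log v_t=2\int_t^T(1-S_u)\,du. \tag{1}
$$

If all modes and times are trained by the same rule, then $S_t(k)=f(s_t(k))$ for a single function $f$, which we call the *profile*. The exact profile is $f_*(s)=1/(1+s)$.

### C. Errors in diffusion models

If the output has variances $\hat c(k)$, its *spectral error* is

$$
\max_k\big|\log[\hat c(k)/c(k)]\big| .
$$

A spectral error $\varepsilon$ bounds the relative Frobenius error on the covariance, used in Ref. [8], by $e^\varepsilon-1$. For $\varepsilon\le1$, each mode contributes at most $\varepsilon^2/2$ to the Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance is then at most $\varepsilon\sqrt N/2$.

**Lemma 1.** *Let the profile $f$ be bounded and measurable, and let $s_0>0$. Then*

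$$
\Big|\log\frac{v_t}{c_t}\Big|\le s_T+\int_0^\infty|f-f_*|\,\frac{ds}{s}. \tag{2}
$$

*If the integrals in*

$$
\log K:=\int_0^1(1-f)\,\frac{ds}{s}-\int_1^\infty f\,\frac{ds}{s}
$$

*converge absolutely, then*

$$
\log\frac{v_t}{Ks_t}=\int_{s_t}^\infty f\,\frac{ds}{s}-\int_0^{s_T}(1-f)\,\frac{ds}{s}. \tag{3}
$$

*Proof.* Since $ds_t/s_t=-2\,dt$, Eq. (1) reads $\log v_t=\int_{s_T}^{s_t}(1-f)\,ds/s$. For $f=f_*$ this equals $\log c_t-\log(1+s_T)$, which gives Eq. (2). Splitting the integral at $s=1$ gives Eq. (3). ∎

Equation (2) shows that generation depends on the absolute error of the kernel, which allows small kernel values to be neglected. Equation (3) shows that even large errors can reduce to one constant $K$, common to all modes.

## III. Rectified two-layer network

We replace the kernel $ab$ of two linear layers by

$$
S_t(k)=[a_t(k)]_+\,[b_t(k)]_+,\qquad [x]_+=\max(x,0),
$$

with the usual convention that $[x]_+$ has zero derivative for $x\le0$. The score is still linear in the field, and a forward pass still costs $O(N\log N)$. Both layers start at the identity, $a=b=1$.

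### A. Gradient-descent dynamics

The two layers remain equal, and a nonpositive multiplier receives no gradient. With learning rate $\eta_j$ at step $j\ge 0$, the rectified multiplier $w=[a]_+$ obeys

$$
w_{j+1}=\big[w_j\big(1+\eta_j(1-c_tw_j^2)\big)\big]_+ .
$$

The ratio $y_j=c_tw_j^2$ of the trained kernel to the exact one therefore satisfies

$$
y_{j+1}=G_{\eta_j}(y_j),\qquad G_\eta(y)=y\,[1+\eta-\eta y]_+^2,\qquad y_0=c_t .
$$

Without rectification, modes with very large $c_t$ would diverge, which is why Ref. [8] starts from weights of order $1/L$. Here the first step switches those modes off.

**Theorem 1.** *Let $0<\varepsilon\le1$, $A=1$, and $T\ge\frac12\log(3\kappa/\varepsilon)$. Set*

$$
p=\lceil\log_{3/2}(2/\varepsilon)\rceil,\qquad r=\lceil\log_2(6/\varepsilon)\rceil,\qquad \eta_j=\tfrac14\left(\tfrac23\right)^{\max(p-j,0)} .
$$

*After any number $\bar t\ge p+r$ of steps, for all $L$, $m$, $k$, and $t\in[0,T]$,*

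$$
|S_t-1/c_t|\le\varepsilon/4,\qquad |\log(v_t/c_t)|\le\varepsilon .
$$

*Proof.* For $0<\eta\le1/4$, the map $G_\eta$ increases on $I_\eta=[0,(1+\eta)/(3\eta)]$ and is nonincreasing afterward. Its maximum is $4(1+\eta)^3/(27\eta)$.

We first show that

$$
y_j\in I_{\eta_j}\quad\text{for all } j\ge1, \tag{4}
$$

whatever the value of $y_0$. Given the maximum of $G_{\eta_j}$, and since $\eta_{j+1}\ge\eta_j$, it suffices that $\frac49(\eta_{j+1}/\eta_j)(1+\eta_j)^2\le1$. For $j<p$, the ratio is $3/2$ and $\eta_j\le1/6$, so the left side is at most $49/54$. For $j\ge p$ it equals $25/36$. This proves Eq. (4). In particular, $\eta_jy_j<1/2$ for $j\ge1$, and $y_j\le5/3$ for $j\ge p$.

Next, suppose that $y\ge1$ and $\eta y\le1/2$. Put $\zeta=\sqrt y$ and $\zeta'=\sqrt{G_\eta(y)}$. Then

$$
\zeta'-1=(\zeta-1)\,[1-\eta\zeta(\zeta+1)],\qquad 2\eta\le\eta\zeta(\zeta+1)\le1 .
$$

Hence $1\le\zeta'\le\zeta$, and

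$$
0\le G_\eta(y)-1\le(1-2\eta)(y-1). \tag{5}
$$

Write $s=s_t$. If $1+s\le4/\varepsilon$, then $\eta_0y_0\le1/2$ because $\eta_0\le\varepsilon/8$. Equation (5) thus applies at every step. It gives $0\le y_p-1\le\min(s,1)$, and each later step at least halves $y-1$. If $1+s>4/\varepsilon$, we use only $|y_{\bar t}-1|\le1$. Since $f-f_*=(y_{\bar t}-1)/(1+s)$,

$$
|f-f_*|\le\frac1{1+s}\times
\begin{cases}2^{-r}\min(s,1),& 1+s\le4/\varepsilon,\\ 1,& 1+s>4/\varepsilon.\end{cases}
$$

This proves the first claim, and it also gives

$$
\int_0^\infty|f-f_*|\frac{ds}{s}\le2^{-r}\,2\log2+\frac{1}{4/\varepsilon-1}\le\frac{2\varepsilon}{3}.
$$

As $s_T\le\kappa e^{-2T}\le\varepsilon/3$, Eq. (2) yields the second claim. A mode with $s_0=0$ has $v_t=c_t=1$. ∎

For example, 24 steps give a spectral error of at most $0.01$ on every lattice.

Reference [8] also monitors the relative error of the score on each mode. The raw kernel $S_t$ is not accurate in that sense on modes that were switched off. However, the kernel

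$$
1/v_t=\exp\Big[-2\int_t^T(1-S_u)\,du\Big]
$$

is obtained from the trained networks with no further training. It is the score kernel of the generated distribution. By Theorem 1, its relative error is at most $e^\varepsilon-1$ on every mode at every time.

### B. Exact generation after one step

Total variation accuracy calls for $\varepsilon\sim N^{-1/2}$, for which Theorem 1 again needs of order $\log L$ steps. Equation (3) removes this dependence too. We state the result for any number $D\ge1$ of rectified layers, $S_t=\prod_{l=1}^D[a^{(l)}_t]_+$, all initialized at 1.

**Theorem 2.** *Take any $\bar t\ge1$, any positive learning rates $\eta_0,\dots,\eta_{\bar t-1}$, and $A^2\ge1+1/\eta_0$. There are constants $K,B>0$, depending only on $D$ and these rates, such that*

$$
\psi=\frac1A\Big(\frac{\hat\varphi_0}{\sqrt K}+\xi\Big), \tag{6}
$$

*with $\xi$ an independent white noise, has spectral error at most $BA^2\kappa e^{-2T}$. For $\bar t=1$ one can take $B=D\eta_0$ and $K=\eta_0e^{H_D}$, where $H_D=1+\frac12+\dots+\frac1D$.*

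*Proof.* The first step sends every multiplier to $1-\eta_0s$. For $s\ge1/\eta_0$ the multipliers then never move again, so $f(s)=0$. On $[0,1/\eta_0]$, the profile results from finitely many polynomial operations and sign tests, so it is bounded and measurable.

At $s=0$ the identity is a fixed point. For small $s$ all multipliers therefore stay positive, and $f$ is a polynomial with $f(0)=1$. It follows that $|1-f(s)|\le Bs$ for some $B$ and all $s\ge0$, and the constant $K$ of Lemma 1 is well defined.

Every mode has $s_0\ge A^2-1\ge1/\eta_0$, so the first integral in Eq. (3) vanishes at $t=0$. Thus $v_0=Ks_0e^\theta$ with $|\theta|\le Bs_T\le BA^2\kappa e^{-2T}$. The variance of $\psi$ is $(s_0e^\theta+1)/A^2$, which lies between $ce^{-|\theta|}$ and $ce^{|\theta|}$.

For $\bar t=1$ we have $f=[1-\eta_0s]_+^D$. Bernoulli's inequality gives the value of $B$, and

$$
\log K=\log\eta_0+\int_0^1\frac{1-(1-x)^D}{x}\,dx=\log\eta_0+H_D .\qquad ∎
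$$

A horizon $T=O(\log(L/\delta))$ thus gives total variation distance at most $\delta$ after one step. A horizon of order $\log L$ is needed even with the exact score, whose error is $\log(1+s_T)$.

The one-step model can also be held in a single time-conditioned network, $S_t=[1-e^{-2t}\vartheta]_+^2$, with one parameter $\vartheta(k)$ per mode. Starting from $\vartheta=0$, one step on $\ell_t$ at any fixed time gives $\vartheta\propto s_0$, with a known positive constant. This is again the profile of Theorem 2, so one gradient evaluation trains the entire diffusion model.

### C. Summary

Changing the variance of a mode only translates $s_t$ in time. Every mode therefore meets the same kernel errors, at shifted times, and accumulates the same factor $K$. This requires the profile to be correct at its two ends. Identity initialization ensures $f(0)=1$, and rectification ensures $f(\infty)=0$.

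## IV. Linear networks of any depth

We now drop the rectifier and return to the networks of Ref. [8], with $S_t=\prod_{l=1}^Da_t^{(l)}$ and $D\ge2$.

### A. Upper bound

The power laws found in Ref. [8] for $D\ge3$ come from the slow escape from a small initialization. We instead start from the identity and increase the learning rate geometrically.

**Theorem 3.** *Let $0<\varepsilon\le1$, $A^2=5/\varepsilon^2$, $T\ge\frac12\log(4A^2\kappa/\varepsilon)$, and $\lambda=2D-2$. Initialize all layers at 1 and perform*

$$
\bar t=\left\lceil\frac{\log(5\kappa/\varepsilon^2)}{\log(2D-2)}\right\rceil
$$

*steps with rates $\eta_j=\lambda^{j-\bar t}$. For a data-independent constant $K$, the field $\hat\varphi_0/(A\sqrt K)$ has spectral error at most $\varepsilon$.*

*Proof.* Fix $0\le s\le A^2\kappa$. All layers share one value $w_j$. With $x_j=sw_j^\lambda$, the update is

$$
w_{j+1}=w_j\big[1+\eta_jw_j^{D-2}(1-w_j^D)-\eta_jx_j\big]. \tag{7}
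$$

Set $\eta_{\bar t}=1$. We show by induction that $0\le w_j\le1$ and $\eta_jx_j\le1$ for $j\le\bar t$. This holds at $j=0$ because $\lambda^{\bar t}\ge A^2\kappa$.

Assume it at some $j<\bar t$, and note that $D\eta_j\le\lambda\eta_j\le1$. The bracket in Eq. (7) lies between $0$ and $e^{\eta_j(1-x_j)}$. Hence $w_{j+1}\ge0$ and

$$
x_{j+1}\le x_je^{\lambda\eta_j(1-x_j)}\le\frac{e^{\lambda\eta_j-1}}{\lambda\eta_j}\le\frac1{\eta_{j+1}} .
$$

Moreover, $w_{j+1}\le w_j+D\eta_j(1-w_j)\le1$, which completes the induction.

Since $x_{\bar t}\le1$, the profile satisfies $0\le f\le w_{\bar t}^{D-1}\le s^{-1/2}$. Equation (7) also gives $w_{j+1}\ge w_j-\eta_js$, and $\sum_{j<\bar t}\eta_j\le1/(\lambda-1)$. Therefore

$$
0\le1-f\le\frac{Ds}{2D-3}\le2s .
$$

Values $s>A^2\kappa$ never occur, so we may set $f=0$ there. Lemma 1 then defines $K$ and gives

$$
\log\frac{v_0}{KA^2c}=\int_{s_0}^\infty f\frac{ds}s-\int_0^{s_T}(1-f)\frac{ds}{s}-\log\Big(1+\frac1{s_0}\Big).
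$$

We have $s_0\ge4/\varepsilon^2$ and $s_T\le\varepsilon/4$. The first term thus lies in $[0,\varepsilon]$. The two subtracted terms are nonnegative and add up to at most $\varepsilon/2+\varepsilon/4$. ∎

For $D=\lceil L^\alpha\rceil$, with $\alpha>0$ fixed, the training time is bounded in $L$, even when $\varepsilon=\delta/\sqrt N$. Because the layers stay equal, one can store a single layer and compute its powers by repeated squaring. The cost per step and per sample then remains $O(N\log N)$.

### B. Lower bound

We call *polynomial scheme of depth $D$* any procedure with the following properties.

1. Each kernel $S_t(k)$ is a polynomial of degree at most $D$ in parameters attached to the mode $k$.
2. The initial parameters are independent of the data. Each update is a data-independent affine function of that mode's earlier parameters and gradients of the losses $\ell_t$.
3. The output is $\hat\varphi_0$ times a data-independent factor, and $A$ is also data independent.

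We assume that the coefficients of the trained kernels, as polynomials in $c$, are integrable in $t$. This class includes multiple channels, skip connections, weight sharing across times, momentum, and arbitrary layer-wise learning-rate schedules.

**Theorem 4.** *There is an absolute constant $C_0>0$ such that the following holds for all large $L$ and all $D\ge2$. Consider a polynomial scheme with training time $\bar t$.*

*(a) If it is the same for all modes and has spectral error at most $1/2$ at $m=0$, then $(2D-1)^{\bar t}\ge C_0L^{1/3}/\sqrt{\log L}$.*

*(b) If it may depend on the mode, but has spectral error at most $1/2$ for every $m\in[0,1]$, then $(2D-1)^{\bar t}\ge C_0L/\sqrt{\log L}$.*

*Proof.* Let $q_j$ be the largest degree in $c$ of the parameters up to step $j$. A gradient has degree at most $2D-1$ in the parameters and is affine in $c$. Hence $q_0=0$ and $q_{j+1}\le(2D-1)q_j+1$, so that $q_j\le(2D-1)^j/(2D-2)$. By Eq. (1), $\log\hat c$ is a polynomial in $c$ of degree at most

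$$
Dq_{\bar t}\le q:=(2D-1)^{\bar t}.
$$

Suppose that a polynomial $Q$ of degree at most $q$ satisfies $|Q(x)-\log x|\le1/2$ on a set $E\subset[1,X]$. Suppose also that $1,4\in E$ and that every point of $[1,X]$ is within $\rho$ of $E$. Let $\mu=\max_{[1,X]}|Q'|$. Since $Q(4)-Q(1)\ge\log4-1>3/8$, we have $\mu\ge1/8$. On $[1,X]$ we also have

$$
\max Q-\min Q\le1+\log X+2\mu\rho .
$$

Markov's inequality states that $\mu\le q^2(\max Q-\min Q)/(X-1)$. Therefore

$$
q^2\ge\frac{X-1}{8(1+\log X)+2\rho}. \tag{8}
$$

In both cases we apply this to $Q(x)=\log\hat c-\log c_{\rm ref}$, with $x=c/c_{\rm ref}$.

For (b), take $k=(2\pi/L,0,\dots,0)$, and let $c_{\rm ref}$ be its variance at $m=1$. As $m$ varies, $x$ covers all of $[1,X]$ with $X=1+L^2/(4\pi^2)$. Equation (8) with $\rho=0$ gives the claim.

For (a), let $J=2\lfloor L/4\rfloor$ and $j_0=\lceil L^{2/3}\rceil$. Take the modes $k_j=(2\pi j/L,0,\dots,0)$ with $j_0\le j\le J$, and $c_{\rm ref}=c(k_J)$. Then $E=\{(J/j)^2\}$ contains 1 and 4, and $X\sim L^{2/3}/4$. The gaps in $E$ are at most $2J^2/j_0^3\le1/2$. Equation (8) again gives the claim. ∎

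### C. Summary

For fixed $\varepsilon\le1/2$ and $2\le D\le L$, the optimal training time of a polynomial scheme is $\Theta(\log L/\log D)$. Part (b) applies to each realization of a random initialization. No choice of initialization, learning rates, or momentum therefore removes the logarithm from two linear layers, whereas a rectifier does.

## V. Fourier space implementation

In practice, networks are trained only at the times $t_i=t_0+ih$, for $0\le i<J$, with $T=t_0+Jh$ and $h\le1$. We use $S_{t_i}$ throughout $[t_i,t_{i+1})$. One generation step then multiplies each mode by $\exp[h(1-S_{t_i})]$.

Gradients are also estimated from samples. For a batch of $M$ independent pairs $(\varphi^\nu,z^\nu)$, the denoising loss of a mode is

$$
\frac1{2M}\sum_{\nu=1}^M\big|S_t\varphi_t^\nu-z^\nu/\sqrt{\Delta_t}\big|^2. \tag{9}
$$

**Theorem 5.**

*(a) In Theorem 1, with $t_0=0$, the time grid increases the bound on $|\log(v_t/c_t)|$ by at most $8h$.*

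*(b) Train each rectified two-layer network by one step of rate 1 on the loss (9), with $A^2=3$ and $t_0=\frac12\log2$. Output $\psi=(\sqrt2\,e^{-3/4}\hat\varphi_{t_0}+\xi)/\sqrt3$. Then, for an absolute constant $C$ and every mode,*

$$
\mathbb E\,|\log(\hat c/c)|\le C\,\big(M^{-1/2}+h+\kappa e^{-2T}\big),
$$

*where the expectation is over the training batches.*

*(c) Use the smooth parametrization $S_t=e^{a_t}$, trained from $a_t=0$ by one step of rate 1 on $\ell_t$, with $t_0=0$ and $A^2\ge2$. Let $K=e^{\gamma+h}$, where $\gamma$ is Euler's constant. Then the field (6) has spectral error at most*

$$
3e^{-\pi^2/(2h)}+e^{-(A^2-1)}+3A^2\kappa e^{-2T}.
$$

The proof is in Appendix A. Parts (a) and (b) show that, at fixed accuracy per mode, only the horizon has to grow with $L$. In part (c), one can take $1/h$, $A^2$, and $T$ all of order $\log(L/\delta)$. This gives total variation distance at most $\delta$ with $O(\log^2(L/\delta))$ networks, each trained for one step.

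## VI. Conclusions

For the Gaussian $O(n\to\infty)$ model, critical slowing down can be removed from training entirely. Two rectified layers train in a time independent of $L$, while $D$ linear layers need $\Theta(\log L/\log D)$ steps. Both upper bounds rest on the fact that the sampler sees only the time integral of the kernel. The convergence time of the score can therefore greatly overestimate the training needed for generation.

These results have a definite scope. The one-step guarantees concern the generated distribution, and the trained score remains inaccurate. They rely on identity initialization and on Gaussian data. The first gradient is essentially the power spectrum, so no advantage over direct sampling in Fourier space is claimed. Whether an analogous cancellation holds at an interacting fixed point, where noise levels should again be related by a change of scale, remains open.

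## Appendix A: Discretization and stochastic gradients

Let $V(f)$ denote the total variation of a profile. On each time interval, freezing the kernel changes it by at most the variation of $f$ over that interval. By Eq. (1), the grid therefore changes $\log v_t$ by at most $2hV(f)$.

### 1. Proof of Theorem 5(a)

By Eq. (4), $y_{\bar t}$ is a nondecreasing function of $y_1=G_{\eta_0}(1+s)$, which first rises and then falls with $s$. Moreover, $y_{\bar t}$ equals 1 at $s=0$ and stays in $[0,5/3]$. Its variation is thus at most $7/3$. Since $f=y_{\bar t}/(1+s)$, we get $V(f)\le7/3+5/3=4$. ∎

### 2. Proof of Theorem 5(b)

Let $F(x)=[1-x]_+^2$. After one step the kernel is $F(\varrho)$, where $\varrho$ is the derivative of Eq. (9) at $S_t=1$.

A mode provides $M'$ real samples, with $M'=M$ if it is real and $M'=2M$ if it is complex. For each of them, $z/\sqrt{\Delta_t}$ equals $\varphi_t/c_t$ plus an independent centered Gaussian of variance $1/\Delta_t-1/c_t$. Consequently, in law,

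$$
\varrho=\chi s_t-\beta_t\,g\sqrt{\chi s_t/M'},\qquad \beta_t^2=\frac{1+1/s_0}{\Delta_t}\le3 .
$$

Here $M'\chi$ is chi-squared with $M'$ degrees of freedom, and $g$ is an independent standard Gaussian. The bound on $\beta_t$ uses $s_0\ge2$ and $\Delta_t\ge1/2$.

Let $\varrho_i$ be the derivative at time $t_i$. The mean absolute change of $\log v_{t_0}$ due to sampling is at most

$$
2h\sum_i\mathbb E\,|F(\varrho_i)-F(s_{t_i})| .
$$

This involves only marginal laws, so we may use the same $(\chi,g)$ for all $i$. Put $x_i=\chi s_{t_i}$ and $u=|g|\sqrt{3/M'}$. Then $|\varrho_i-x_i|\le u\sqrt{x_i}$ and $\varrho_i\ge-u^2/4$.

Both $F(\varrho_i)$ and $F(x_i)$ vanish if $\sqrt{x_i}>1+u$. On $[-u^2/4,\infty)$ we have $|F'|\le2+u^2/2$. The numbers $\sqrt{x_i}$ form a geometric sequence of ratio $e^{-h}$, and $2h/(1-e^{-h})\le4$. Hence

$$
2h\sum_i|F(\varrho_i)-F(x_i)|\le4u(1+u)(2+u^2/2),
$$

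whose mean is $O(M^{-1/2})$.

Next, the function $F(\chi s)-F(s)$ has constant sign and variation at most 2. Comparing the sum with Frullani's integral gives

$$
2h\sum_i|F(x_i)-F(s_{t_i})|\le\Big|\int_0^\infty[F(\chi s)-F(s)]\frac{ds}{s}\Big|+4h=|\log\chi|+4h .
$$

The mean and variance of $\log\chi$ are both $O(1/M')$, so $\mathbb E|\log\chi|=O(M^{-1/2})$.

Finally, consider the deterministic profile $F$, for which $K=e^{3/2}$ and $V(F)=1$. Since $s_{t_0}=s_0/2\ge1$, Eq. (3) and the grid estimate show that its $\log v_{t_0}$ is within $2s_T+2h$ of $\log(Ks_0/2)$.

Altogether, $v_{t_0}=\frac12Ks_0e^\theta$ with $\mathbb E|\theta|\le C(M^{-1/2}+h+\kappa e^{-2T})$. The output variance is $\hat c=(s_0e^\theta+1)/3$, and so $|\log(\hat c/c)|\le|\theta|$. ∎

### 3. Proof of Theorem 5(c)

One step gives $f(s)=e^{-s}$. The resulting sum is a classical harmonic sum [18], which we evaluate directly. Define

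$$
\Psi(u)=2h\sum_{j\ge0}\big[1-\exp(-e^{u-2jh})\big]-2h\sum_{j<0}\exp(-e^{u-2jh}).
$$

The quantity $\log v_0$ consists of the terms $0\le j<J$ of $\Psi(\log s_0)$. The terms with $j<0$ contribute at most $\int_{s_0}^\infty e^{-s}ds/s\le e^{-(A^2-1)}$ in absolute value. Those with $j\ge J$ contribute at most $2hs_T/(1-e^{-2h})\le3s_T$.

The function $\Psi(u)-u$ is smooth and $2h$-periodic. Its mean is

$$
\int_{-\infty}^{2h}(1-e^{-e^u})\,du-\int_{2h}^\infty e^{-e^u}du-h=\gamma+h .
$$

At frequency $\omega=\pi l/h$, with $l$ a nonzero integer, the Fourier coefficient of $\Psi'$ is

$$
\int_{\mathbb R}e^{u}e^{-e^u}e^{-\mathrm i\omega u}\,du=\Gamma(1-\mathrm i\omega).
$$

Using $|\Gamma(1-\mathrm i\omega)|^2=\pi\omega/\sinh(\pi\omega)$ and $|\omega|\ge\pi$, we obtain

$$
|\Psi(u)-u-\gamma-h|\le2\sum_{l\ge1}\big[\sinh(\pi^2l/h)\big]^{-1/2}\le3e^{-\pi^2/(2h)} .
$$

Thus $v_0=Ks_0e^\theta$, with $|\theta|$ at most the stated bound. We conclude as in Theorem 2. ∎
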